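# A One-Inequality Proof of ADMM Convergence for Linear Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alternating Direction Method of Multipliers (ADMM) is a standard solver for linear quadratic problems (LQPs). Song et al. (2024) base their parameter selection on the theorem that, for every penalty parameter, its iteration matrix has spectral radius at most 1 and the method converges. The usual proofs go through reflection operators or a Lyapunov descent argument. We give a simpler proof: in an eigenbasis of the regularizer, one ADMM step takes a weighted mean of two numbers in each coordinate. One chain of inequalities then gives both the spectral bound and linear convergence, with no rank or commutativity assumption. We also recover the optimal relaxation parameter, and show by exact examples where the original statements need correction.

## 1 Introduction

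ADMM minimizes a sum of two functions by treating them one at a time. In imaging, both functions are often quadratic, and the algorithm is then an affine iteration. The two Hessians need not commute, so the iteration matrix can be non-normal and have non-real eigenvalues. Their sum may also be singular.

The main theorem of Song et al. (2024), their Theorem 1, addresses this general setting. It writes ADMM as a recursion in one variable, bounds the spectral radius by 1, and asserts unconditional convergence. Their rules for the penalty and relaxation parameters rest on it.

Our aim is to prove this theorem from two elementary facts. The square of a mean is at most the mean of the squares, and $\|x\|^2+\|Hx\|^2\le\|x+Hx\|^2$ when $H$ is positive semidefinite. The contributions are as follows.

- We obtain the spectral bound and linear convergence from the same inequality, for real or complex data and including singular problems.
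- We deduce the closed-form relaxation parameter in a few lines.
- We correct the constant term and starting index of the recursion, and specify a norm in which its convergence factor is below 1.

## 2 Related Works

ADMM is equivalent to the splitting of Douglas and Rachford (1956); see Eckstein and Bertsekas (1992). The shortest earlier proof we know is the reflection argument, which comes from the theory of alternating direction methods (Varga 1962) and was extended to monotone operators by Lions and Mercier (1979). For the iteration matrix $T$, one factors $2T-I$, reorders the factors into two Cayley transforms, and bounds the norm of each. Song et al. (2024) follow this route to $\rho(T)\le1$.

That bound alone does not imply convergence, so a further step is needed. It can be the convergence theorem for averaged operators or an analysis of the equality case. Athalye, Chaudhury, and Kumar (2023) and Sinha et al. (2025) proved strict contraction through reflections for plug-and-play ADMM with linear denoisers. Van Treek et al. (2025) obtained linear convergence without strong convexity by combining averagedness with error bounds. The other standard proof (Boyd et al. 2011) derives a descent inequality for a primal–dual Lyapunov function and sums it over the iterations.

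Our ingredients are known. The recursion in Appendix 1 is the Douglas–Rachford scheme, and our norm is the Euclidean norm of the usual Douglas–Rachford variable. The weighted mean is a coordinate form of the expression $YX+(I-Y)(I-X)$ for the Douglas–Rachford operator with resolvents $X,Y$. Bauschke et al. (2014) used this expression for projections; see Liang, Fadili, and Peyré (2016) for the linearized operator. Tao (2026) also diagonalizes just one quadratic block, in a study of the multiplier step size.

What we have not seen elsewhere is the direct estimate of this mean by scalar convexity. It removes the factorization of $2T-I$, the reordering and both Cayley transforms. Its slack is an explicit sum of squares, so strict contraction needs no second argument. The simplification relies on the quadratic structure, whereas the classical proofs extend to general convex functions.

## 3 Methodology

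We fix notation, state the convergence theorem, and then apply it to over-relaxation.

### 3.1 Notations and Fixed-Point Iterations

We work in $\mathbb C^n$, which includes real data as a special case. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $A^*$ for the conjugate transpose and $\rho$ for the spectral radius.

If $\bar u$ is a fixed point of $u^{k+1}=Tu^k+c$, then $u^{k+1}-\bar u=T(u^k-\bar u)$. The convergence factor $\zeta$ in a given norm is the supremum of the ratios of successive error norms.

### 3.2 ADMM for LQPs

Let $\mu>0$, and let $A$ and $L$ be any matrices with $n$ columns. Consider

$$\min_u\ \frac{\mu}{2}\|Au-f\|^2+\frac12\|Lu\|^2. \tag{1}$$

For a penalty parameter $\theta>0$, put

$$H=\frac{\mu}{\theta}A^*A,\qquad V=\frac1\theta L^*L,\qquad g=\frac{\mu}{\theta}A^*f,\qquad N=\ker H\cap\ker V.$$

The matrices $H$ and $V$ are Hermitian positive semidefinite. In particular,

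$$\|x\|_H:=\|x+Hx\|$$

is a norm. Since (1) is a least-squares problem, its minimizers are the solutions of $(H+V)u=g$, and they form a nonempty affine space parallel to $N$.

Writing each sub-problem as its normal equation gives the following form of the algorithm of Song et al.

> **Algorithm 1: ADMM for LQPs.** Choose any $u^0,b^0$. For $k=0,1,\dots$, solve
>
> $$\begin{aligned}(I+V)\,w^{k+1}&=u^k+b^k,\\ (I+H)\,u^{k+1}&=w^{k+1}-b^k+g,\\ b^{k+1}&=b^k+u^{k+1}-w^{k+1}.\end{aligned}$$

Their matrix $Q$ is

$$\begin{aligned}Q&=\theta(\mu A^*A+\theta I)^{-1}\big((L^*L+\theta I)^{-1}(\theta I-\mu A^*A)-I\big)\\&=-(I+H)^{-1}(I+V)^{-1}(H+V).\end{aligned} \tag{2}$$

**Theorem 1.** *For all $\mu,\theta>0$ and all $u^0,b^0$, the following hold.*

*(i) For $k\ge1$, Algorithm 1 reduces to $b^k=g-Hu^k$ and*

$$u^{k+1}=(I+Q)u^k+c,\qquad c=(I+H)^{-1}(I+V)^{-1}g. \tag{3}$$

*If $b^0=g-Hu^0$, then (3) also holds for $k=0$.*

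*(ii) $\rho(I+Q)\le1$.*

*(iii) The iterates $u^k$ and $w^k$ converge to a minimizer $\bar u$ of (1), and $b^k\to g-H\bar u$. There is $q<1$, independent of the initialization, such that*

$$\|u^{k+1}-\bar u\|_H\le q\,\|u^k-\bar u\|_H\qquad(k\ge1).$$

*Proof.* See Appendix 1. ∎

This is Theorem 1 of Song et al., with convergence strengthened to linear convergence. The constant $c$, the condition on $k$ and the choice of norm differ from the printed statement. Section 4 shows that the printed version fails on each of these points.

### 3.3 Over-Relaxed ADMM

Over-relaxation uses $\alpha w^{k+1}+(1-\alpha)u^k$ in place of $w^{k+1}$ in the last two updates. These updates still give $b^k=g-Hu^k$ for $k\ge1$, so the $u$-update becomes

$$(I+H)(u^{k+1}-u^k)=\alpha(w^{k+1}-u^k).$$

The step from $u^k$ is therefore $\alpha$ times the ordinary step, and $u^{k+1}=(I+\alpha Q)u^k+\alpha c$.

Theorem 2 of Song et al. orders the eigenvalues of $Q$, which presupposes that they are real. We make this hypothesis explicit. The resulting formula is the classical optimal step of Richardson iteration (Saad 2003).

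**Theorem 2.** *Suppose $Q\ne0$ has real eigenvalues $\lambda_1\le\dots\le\lambda_n$. Then $\rho(I+\alpha Q)$ is minimized over $\alpha\in\mathbb R$ at*

$$\alpha^\star=-\frac{2}{\lambda_1+\lambda_n},\qquad\text{with value}\quad\frac{\lambda_1-\lambda_n}{\lambda_1+\lambda_n}.$$

*Proof.* Put $a=-\lambda_n$ and $d=-\lambda_1$. Theorem 1(ii) gives $0\le a\le d$. Since $Q\ne0$, the space $N^\perp$ is nonzero. Appendix 1 shows that $I+Q$ is a strict contraction of this space into itself, so $d>0$.

By convexity, $r:=\rho(I+\alpha Q)=\max\{|1-\alpha a|,|1-\alpha d|\}$. Hence

$$d-a=d(1-\alpha a)-a(1-\alpha d)\le(d+a)\,r,$$

with equality at $\alpha=2/(a+d)$. ∎

If $N\ne\{0\}$, then $\lambda_n=0$ and $I+\alpha^\star Q$ has the eigenvalue $-1$, so the relaxed iteration can oscillate. In that case one should use the extreme nonzero eigenvalues. The same proof, applied on $N^\perp$, then gives an optimal radius below 1 on that space.

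## 4 Experiments

Two instances, computed exactly with $\mu=\theta=1$, justify the corrections made above.

### 4.1 The Constant Term and the First Step

Take $A=L=f=1$. The minimizer is $1/2$, and (3) reads $u^{k+1}=u^k/2+1/4$. The constant printed by Song et al. is $-(\mu A^*A+\theta I)^{-1}\theta\mu A^*f=-1/2$, which would give the limit $-1$.

From $u^0=b^0=0$, Algorithm 1 gives $u^1=1/2\ne1/4$. Thus (3) can fail at $k=0$.

### 4.2 The Norm and the Spectrum

Take $f=0$, so that $\bar u=0$, with

$$A=\begin{pmatrix}2&0\end{pmatrix},\qquad L=\begin{pmatrix}1&1\\0&0\end{pmatrix}.\qquad\text{Then}\quad T=I+Q=\frac1{15}\begin{pmatrix}6&-1\\15&10\end{pmatrix}.$$

The eigenvalues of $T$ are $(8\pm i\sqrt{11})/15$. So $\rho(T)=1/\sqrt3$, and the hypothesis of Theorem 2 is not automatic.

From $u^0=(1,0)$ and $b^0=-Hu^0$ we get $u^1=(2/5,1)$, and the Euclidean error grows. The Euclidean convergence factor therefore need not equal $\rho(T)$ or be at most 1, although the printed theorem asserts both. The valid bound is Theorem 1(iii). The valid identification with the spectral radius is the asymptotic one, Gelfand's formula $\rho(T)=\lim_k\|T^k\|^{1/k}$.

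## 5 Conclusion

For LQPs, an ADMM step is a coordinatewise weighted mean. Convexity of the square shows that the step shortens, in the norm $\|\cdot\|_H$, every error outside the common kernel of $A$ and $L$. This gives the spectral bound and linear convergence for every penalty parameter.

## Appendix 1: Proof of Theorem 1

Write $T=I+Q$. By (2),

$$(I+V)(I+H)\,T=I+VH. \tag{4}$$

**The recursion.** The $b$-update says $w^{k+1}=u^{k+1}-b^{k+1}+b^k$. Substituting this into the other two updates gives

$$b^{k+1}=g-Hu^{k+1},\qquad (I+V)(u^{k+1}-b^{k+1})=u^k-Vb^k.$$

Whenever $b^k=g-Hu^k$, and so for all $k\ge1$, it follows that

$$(I+V)(I+H)u^{k+1}=(I+VH)u^k+g.$$

By (4), this proves (i).

**The inequality.** Choose orthonormal coordinates in which $V=\operatorname{diag}(v_1,\dots,v_n)$, with $v_i\ge0$. Let $x\in\mathbb C^n$ and $h=Hx$. By (4), the $i$th coordinate of $(I+H)Tx$ is the mean of $x_i$ and $h_i$ with weights $1$ and $v_i$. Hence

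$$\boxed{\ \|Tx\|_H^2=\sum_i\left|\frac{x_i+v_ih_i}{1+v_i}\right|^2\le\sum_i\frac{|x_i|^2+v_i|h_i|^2}{1+v_i}\le\|x\|^2+\|h\|^2\le\|x\|_H^2.\ } \tag{5}$$

The first inequality is convexity of $|\cdot|^2$, and the last is $\langle x,Hx\rangle\ge0$. The slack in the middle one is

$$\sum_i\frac{v_i|x_i|^2+|h_i|^2}{1+v_i},$$

which is positive unless $Vx=Hx=0$. Thus $\|Tx\|_H<\|x\|_H$ for every $x\notin N$.

**The conclusions.** Taking $x$ in (5) to be an eigenvector of $T$ proves (ii).

The Hermitian matrices $H$ and $V$ vanish on $N$, so they preserve $N^\perp$. Therefore so do $(I+H)^{-1}$, $(I+V)^{-1}$ and $T$. By strictness and compactness,

$$q:=\max\{\|Tx\|_H:\ x\in N^\perp,\ \|x\|_H\le1\}<1.$$

Let $\bar u$ be the orthogonal projection of $u^1$ onto the set of minimizers, so that $u^1-\bar u\in N^\perp$. Since $(H+V)\bar u=g$, we have $Q\bar u+c=0$. Hence $u^{k+1}-\bar u=T(u^k-\bar u)$ for $k\ge1$. These errors stay in $N^\perp$ and contract by the factor $q$, so $u^k\to\bar u$. Finally, $b^k=g-Hu^k\to g-H\bar u$ and $w^{k+1}=u^{k+1}-b^{k+1}+b^k\to\bar u$. This proves (iii). ∎

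## Appendix 2: Location of the Eigenvalues

In the course of their proof, Song et al. also obtain $\rho(I+2Q)\le1$. We did not need this bound, but it too follows from (5).

Keep the notation of Appendix 1 and let $z=(I+H)Tx$. Expanding in coordinates,

$$\operatorname{Re}\langle z,x+h\rangle=\sum_i\frac{|x_i|^2+v_i|h_i|^2}{1+v_i}+\langle x,Hx\rangle\ge\|z\|^2.$$

If $Tx=\tau x$ with $x\ne0$, then $z=\tau(x+h)$ and $x+h\ne0$. Hence $\operatorname{Re}\tau\ge|\tau|^2$, that is, $|2\tau-1|\le1$. So $\rho(I+2Q)\le1$, and every real eigenvalue of $Q$ lies in $[-1,0]$.

## References

Athalye, C. D.; Chaudhury, K. N.; and Kumar, B. 2023. On the contractivity of plug-and-play operators. arXiv:2309.16899.

Bauschke, H. H.; Bello Cruz, J. Y.; Nghia, T. T. A.; Phan, H. M.; and Wang, X. 2014. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory* 185: 63–79.

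Boyd, S.; Parikh, N.; Chu, E.; Peleato, B.; and Eckstein, J. 2011. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning* 3(1): 1–122.

Douglas, J.; and Rachford, H. H. 1956. On the numerical solution of heat conduction problems in two and three space variables. *Transactions of the American Mathematical Society* 82: 421–439.

Eckstein, J.; and Bertsekas, D. P. 1992. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming* 55: 293–318.

Liang, J.; Fadili, J.; and Peyré, G. 2016. Local convergence properties of Douglas–Rachford and ADMM. arXiv:1606.02116.

Lions, P.-L.; and Mercier, B. 1979. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis* 16(6): 964–979.

Saad, Y. 2003. *Iterative Methods for Sparse Linear Systems*, 2nd edition. SIAM.

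Sinha, A.; Kumar, B.; Athalye, C. D.; and Chaudhury, K. N. 2025. Linear convergence of plug-and-play algorithms with kernel denoisers. arXiv:2505.15318.

Song, J.; Lu, W.; Lei, Y.; Tang, Y.; Pan, Z.; and Duan, J. 2024. Optimizing ADMM and over-relaxed ADMM parameters for linear quadratic problems. In *Proceedings of AAAI*. arXiv:2401.00657.

Tao, M. 2026. A positive answer to Glowinski's open question for convex quadratic composite problems. arXiv:2612.44127.

van Treek, K.; Peña, J. F.; Vera, J. C.; and Zuluaga, L. F. 2025. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540.

Varga, R. S. 1962. *Matrix Iterative Analysis*. Prentice-Hall.
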